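\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lbl}{\ell}
\newcommand{\ev}{\Diamond}
\newcommand{\rep}{\Box\Diamond}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\code}[1]{\texttt{#1}}
\newcommand{\pbox}[1]{\begin{center}\fbox{\parbox{0.95\textwidth}{#1}}\end{center}}

\title{Probabilistic Total Store Ordering\\ from a Single Drift Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{PTSO from a Single Drift Inequality}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic Total Store Ordering (PTSO) runs a finite-state concurrent
program under TSO, with a scheduler that follows fixed positive weights and
with uniformly random memory updates. We give a short proof of the
verification theorems of Abdulla, Atig, Agarwal, Godbole and Krishna for this
model:
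(i) it is decidable, but not in primitive recursive time, whether a label is
visited, or visited infinitely often, with probability one or with
probability zero;
(ii) both probabilities can be approximated to any precision;
(iii) so can the conditional expected cost of reaching a reachable label.
An update step removes, on average, at least half of the pending writes. A
one-paragraph Lyapunov argument turns this into a computable exponential tail
bound, which does all the probabilistic work in (i)--(iii). Apart from
elementary probability, the only result we import is the classical theorem on
non-probabilistic TSO reachability, which the original proof also uses.
\end{abstract}

\section{Introduction}

Under sequential consistency, a write reaches all processes at once. Under
Total Store Ordering (TSO)~\cite{x86}, it first waits in an unbounded FIFO
buffer. Whether a program makes progress then depends on two choices that the
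semantics leaves open: which process runs next, and when pending writes are
delivered. Abdulla, Atig, Agarwal, Godbole and Krishna~\cite{ptso} made both
choices random. In their model, PTSO, a finite-state program induces an
infinite Markov chain, and they proved five theorems on its verification.

We give a simpler proof of all five. The setting is that of~\cite{ptso}:
finite-state programs, fixed positive scheduling weights, and uniform updates.
The input includes an arbitrary initial configuration and a label $\lbl$.

\smallskip\noindent\textbf{Qualitative Analysis} (Sec.~\ref{sec:qual}).
One can decide whether the probability of visiting $\lbl$, or of visiting it
infinitely often, equals $1$, and whether it equals $0$. None of these four
problems has a primitive recursive algorithm.

\smallskip\noindent\textbf{Quantitative Analysis} (Sec.~\ref{sec:quant}).
Both probabilities can be computed up to any given additive error.

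\smallskip\noindent\textbf{Expected Average Cost} (Sec.~\ref{sec:cost}).
Suppose that instructions have positive integer costs and that $\lbl$ is
reachable. Then the expected cost of reaching $\lbl$, conditioned on reaching
it, is finite and can be computed up to any given additive error.

\smallskip
The proof in~\cite{ptso} has two probabilistic parts. The first obtains a
finite attractor from a theorem on left-oriented chains~\cite{bbs}, and
combines it with the fairness theorem for Markov chains and with bottom
strongly connected components. The second, much longer, proves the
\emph{eagerness} property needed for costs. It establishes a bias of $2/3$
towards smaller buffers by case analysis, compares the chain with the
gambler's ruin, and bounds sporadic and delayed runs separately by binomial
estimates.

Lemmas~\ref{lem:half} and~\ref{lem:tail} below replace both parts. The idea is
to charge an undecided run for its pending writes, plus a large constant.
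With many pending writes, the charge falls because the buffers halve. With
few, it falls because the run has a fixed chance of being decided soon. So
the expected charge decays geometrically, and we never have to split a run
into excursions or count its returns. We adapt this choice of charge from
Hairer and Mattingly's proof of Harris' theorem~\cite{hm}.

We use no lemma of~\cite{ptso}. Our one imported result,
Proposition~\ref{prop:tso}, concerns TSO without probabilities. It cannot be
avoided, since asking whether $\lbl$ has positive probability is asking
whether $\lbl$ is reachable. The appendix contains two reductions to and from
that result, and an extension to other policies.

\section{Preliminaries}
\label{sec:prel}

We consider countable Markov chains in which each configuration has a finite,
computable list of successors with rational probabilities. A \emph{path} is a
finite sequence of configurations linked by transitions of positive
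probability, and a \emph{run} is an infinite such sequence. A set $A$ is
\emph{reachable} from $\gamma$ if some path, possibly with no transitions,
leads from $\gamma$ into $A$. A path \emph{avoids} $A$ if none of its
configurations lies in $A$.

We write $\gamma_0\gamma_1\cdots$ for the random run, and $\Prob_\gamma$ and
$\E_\gamma$ for probability and expectation when $\gamma_0=\gamma$. For an
event $F$, we abbreviate $\E_\gamma[Y\mathbf 1_F]$ to $\E_\gamma[Y;F]$. The
events $\ev A$ and $\rep A$ say that the run visits $A$ at least once and
infinitely often, respectively. The \emph{hitting time} of $A$ is
$\inf\{n\ge0:\gamma_n\in A\}$. If $Y$ is a computable rational function of the
first $n$ steps, then $\E_\gamma[Y]$ can be computed exactly by listing the
paths of length $n$. We call this \emph{path enumeration}.

\section{Concurrent Programs}

A program has finitely many processes and shared variables, over a finite
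data domain. Each process has finitely many registers and a finite list of
uniquely labelled instructions of the forms
\[
x:=a,\quad a:=x,\quad a:=e,\quad b:=\code{CAS}(x,a_1,a_2),\quad
\code{if}\ a\ \code{then}\ \lbl,\quad \code{term}.
\]
Here $x$ is a shared variable, $a,a_1,a_2,b$ are registers, and $e$ is an
expression over registers and constants. As in~\cite{ptso}, no jump targets
its own label. Each process also has a positive integer scheduling weight.

\section{Operational Semantics}
\label{sec:sem}

\subsection{Configurations}

A configuration $\gamma$ gives the current label of every process, the values
of the registers and of the shared memory, and, for every process, a FIFO
buffer of pending writes $(x,v)$. The \emph{size} $|\gamma|$ is the total
number of pending writes. There are finitely many configurations of each
size, and those of size $0$ are called \emph{plain}. We identify a label
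$\lbl$ with the set of configurations in which some process is at $\lbl$.

\subsection{The Classical TSO Semantics}

In a \emph{process step}, one process executes its current instruction. A
write is appended to the process's buffer. A read of $x$ returns the newest
write to $x$ in that buffer, or the value in memory if there is none. A
\code{CAS} atomically tests whether $x$ has the value of $a_1$ in memory,
stores the value of $a_2$ there if so, and records the outcome in $b$.
Assignments and jumps are local. A process is \emph{enabled} unless it is at
\code{term}, or at a \code{CAS} with a nonempty buffer. A \emph{single update}
moves the oldest write of one buffer to memory. We write $\gamma\Ra\gamma'$
for one process step or one single update.

The classical theorem is stated for \emph{systems} whose processes are
nondeterministic finite automata, with the same buffers and updates. A
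transition carries one of four operations: $\mathsf{nop}$; a write
$\mathsf w(x,v)$; a read $\mathsf r(x,v)$, possible only if reading $x$
returns $v$; or $\mathsf{arw}(x,v,v')$, possible only if the process's buffer
is empty and $x$ holds $v$ in memory, which it replaces by $v'$.

\begin{proposition}[Atig, Bouajjani, Burckhardt, Musuvathi~\cite{abbm}]
\label{prop:tso}
Given a system and two plain configurations $s,s'$, it is decidable whether
$s\Ra^*s'$. This problem has no primitive recursive algorithm.\footnote{The
version in~\cite[Theorems 3.4 and 4.1]{dual} starts from the all-zero memory
and leaves the final memory unspecified. The two versions are equivalent:
rename the values of each variable, and check the final memory with flags and
an observer as in Appendix~\ref{app:hard}.}
\end{proposition}

\subsection{Adding Probabilities}

An \emph{update word} of a configuration is a sequence of processes in which
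each process occurs at most as often as its buffer has entries. It prescribes
a sequence of single updates, possibly empty. A PTSO step has two stages.
\begin{enumerate}
\item An enabled process is drawn with probability proportional to its weight,
and takes a process step. If no process is enabled, nothing happens.
\item An update word of the resulting configuration is drawn uniformly and
applied.
\end{enumerate}
This is the Markov chain of~\cite{ptso}, and it is of the kind described in
Sec.~\ref{sec:prel}. Paths and reachability will always refer to this chain.
Every update word extends to one that empties all buffers, and updates do not
change labels. Hence:
\begin{equation}\label{eq:flush}
\text{for each successor of $\gamma$, some plain successor of $\gamma$ has the
same labels.}
\end{equation}

\section{PTSO: Three Basic Properties}
\label{sec:basic}

\subsection{Reachability}

The first property is non-probabilistic. It is derived from
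Proposition~\ref{prop:tso} in Appendix~\ref{app:reach}, by making each process
begin with the writes that fill its initial buffer.

\begin{lemma}\label{lem:reach}
Given a program, a configuration $\gamma$, a plain configuration $\gamma'$ and
a set $L$ of labels, it is decidable whether some path from $\gamma$ to
$\gamma'$ avoids all labels in $L$. It is also decidable whether a given label
is reachable from $\gamma$.
\end{lemma}

\subsection{Halving and the Tail Bound}

\begin{lemma}[Halving]\label{lem:half}
$\E_\gamma|\gamma_n|\le|\gamma|/2+1$ for all $\gamma$ and all $n\ge1$.
\end{lemma}

\begin{proof}
Condition on the first stage of a step. It leaves $m\le|\gamma|+1$ pending
writes. Let $a_j$ be the number of update words of length $j$. Each update
word shorter than $m$ can be extended by one letter, and distinct words have
distinct extensions. So $a_0\le a_1\le\dots\le a_m$. Pairing length $j$ with
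length $m-j$ shows that the mean length is at least $m/2$. Therefore
$\E_\gamma|\gamma_1|\le(|\gamma|+1)/2$. By the Markov property and induction,
$\E_\gamma|\gamma_{n+1}|\le(\E_\gamma|\gamma_n|+1)/2\le|\gamma|/4+1$ for
$n\ge1$. \qed
\end{proof}

\begin{lemma}[Tail bound]\label{lem:tail}
Let $D$ be a decidable set that is reachable from every configuration, and let
$\tau$ be its hitting time. One can compute an integer $N\ge1$ and a rational
$\rho\in(0,1)$ such that
\[
\Prob_\gamma(\tau>kN)\le(|\gamma|+1)\,\rho^k
\qquad\text{for all $\gamma$ and all $k\ge0$.}
\]
\end{lemma}

\begin{proof}
Only finitely many configurations have size less than $4$, and each can reach
$D$. By path enumeration we therefore find $N\ge1$ with
\[
\delta:=\min_{|\gamma|<4}\Prob_\gamma(\tau\le N)>0 .
\]
Put $c:=2/\delta$, $\rho:=1-1/(c+4)$ and $W(\gamma):=|\gamma|+c$. By
Lemma~\ref{lem:half},
\[
W(\gamma)-\E_\gamma[W(\gamma_N);\tau>N]
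\;\ge\;|\gamma|/2-1+c\,\Prob_\gamma(\tau\le N).
\]
The right-hand side is at least $1$ if $|\gamma|<4$, and at least $|\gamma|/4$
if $|\gamma|\ge4$. In both cases it is at least
$\max(1,|\gamma|/4)\ge W(\gamma)/(c+4)$. This gives the drift inequality
\begin{equation}\label{eq:drift}
\E_\gamma[W(\gamma_N);\tau>N]\le\rho\,W(\gamma)\qquad\text{for all }\gamma .
\end{equation}
Since $W\ge c$, applying~\eqref{eq:drift} at times $0,N,\dots,(k-1)N$ with the
Markov property yields
\[
c\,\Prob_\gamma(\tau>kN)\le\E_\gamma[W(\gamma_{kN});\tau>kN]
\le\rho^k(|\gamma|+c).
\]
Divide by $c\ge1$. \qed
\end{proof}

\subsection{Deciding a Run}

A \emph{target} is a label or a set of plain configurations. For a target $A$,
define
\[
\widetilde A:=\{\gamma\text{ plain}: A\text{ is not reachable from }\gamma\}.
\]
This set is again a target, it is disjoint from $A$, and it is computable by
Lemma~\ref{lem:reach}. By~\eqref{eq:flush}, every configuration has a plain
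successor, which either lies in $\widetilde A$ or can reach $A$. So
\emph{Lemma~\ref{lem:tail} applies to $D=A\cup\widetilde A$.} In particular,
the hitting time $\tau$ of this set is almost surely finite, from every
configuration.

\begin{lemma}\label{lem:dich}
For every target $A$ and every configuration $\gamma$:
\begin{enumerate}
\item[(a)] a run visits $A$ if and only if $\tau<\infty$ and
$\gamma_\tau\in A$, and then $\tau$ is the time of its first visit to $A$;
\item[(b)] $\Prob_\gamma(\rep A)=1-\Prob_\gamma(\ev\widetilde A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A run that has entered $\widetilde A$ cannot visit $A$ afterwards. This
gives~(a), and shows that $\rep A$ and $\ev\widetilde A$ are disjoint. By the
Markov property, for each $n$ the set $A\cup\widetilde A$ is almost surely
visited at some time $\ge n$. So almost every run that never enters
$\widetilde A$ visits $A$ infinitely often, which gives~(b). \qed
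\end{proof}

\section{Qualitative (Repeated) Reachability}
\label{sec:qual}

\pbox{\textbf{Input:} a program, a configuration $\gamma$, a label $\lbl$.\\[3pt]
\begin{tabular}{@{}l@{\quad}l}
\textsc{Qual\_Reach}: & is $\Prob_\gamma(\ev\lbl)=1$?\\
\textsc{Qual\_Rep\_Reach}: & is $\Prob_\gamma(\rep\lbl)=1$?\\
\textsc{Never\_Qual\_Reach}: & is $\Prob_\gamma(\ev\lbl)=0$?\\
\textsc{Never\_Qual\_Rep\_Reach}: & is $\Prob_\gamma(\rep\lbl)=0$?
\end{tabular}}

\noindent
Compute the finite sets $B:=\widetilde{\lbl}$ and $C:=\widetilde B$. We claim
that
\begin{align}
\Prob_\gamma(\ev\lbl)=1&\iff\text{no path from $\gamma$ to $B$ avoids $\lbl$},
\label{eq:q1}\\
\Prob_\gamma(\rep\lbl)=1&\iff\text{$B$ is not reachable from $\gamma$},
\label{eq:q2}\\
\Prob_\gamma(\ev\lbl)=0&\iff\text{$\lbl$ is not reachable from $\gamma$},
\label{eq:q3}\\
\Prob_\gamma(\rep\lbl)=0&\iff\text{$C$ is not reachable from $\gamma$}.
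\label{eq:q4}
\end{align}

\paragraph{Almost-Sure (Repeated) Reachability.}
For any target $A$, Lemma~\ref{lem:dich}(a) and the almost-sure finiteness of
$\tau$ give $1-\Prob_\gamma(\ev A)=\Prob_\gamma(\gamma_\tau\in\widetilde A)$.
This is positive exactly when some path from $\gamma$ to $\widetilde A$ avoids
$A$. Taking $A=\lbl$ proves~\eqref{eq:q1}. Lemma~\ref{lem:dich}(b)
proves~\eqref{eq:q2}.

\paragraph{Almost-Never (Repeated) Reachability.}
Equivalence~\eqref{eq:q3} is immediate. By Lemma~\ref{lem:dich}(b), the left
side of~\eqref{eq:q4} says that $\Prob_\gamma(\ev B)=1$. By the previous
paragraph with $A=B$, this says that no path from $\gamma$ to $C$ avoids $B$.
But every path to $C$ avoids $B$: a plain configuration reachable from $B$
cannot reach $\lbl$, so it lies in $B$ and not in $C$. This
proves~\eqref{eq:q4}.

\paragraph{Decidability and Complexity.}
Lemma~\ref{lem:reach} decides the right-hand sides
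of~\eqref{eq:q1}--\eqref{eq:q4}, which proves the first theorem below. The
second follows from one reduction, common to the four problems and given in
Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:qual}
The four qualitative problems are decidable for finite-state programs under
PTSO.
\end{theorem}

\begin{theorem}\label{thm:hard}
None of the four has a primitive recursive algorithm, even for plain initial
configurations.
\end{theorem}

\section{Quantitative (Repeated) Reachability}
\label{sec:quant}

\pbox{\textbf{Input:} a program, a configuration $\gamma$, a label $\lbl$, a
rational $\varepsilon>0$.\\[3pt]
\begin{tabular}{@{}l@{\quad}l}
\textsc{Quant\_Reach}: & find $\theta$ with
$\theta\le\Prob_\gamma(\ev\lbl)\le\theta+\varepsilon$.\\
\textsc{Quant\_Rep\_Reach}: & find $\theta$ with
$\theta\le\Prob_\gamma(\rep\lbl)\le\theta+\varepsilon$.
\end{tabular}}

\noindent
Let $A$ be any target. Compute $N$ and $\rho$ from Lemma~\ref{lem:tail} for
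$D=A\cup\widetilde A$, and put
\[
p_k:=\Prob_\gamma(\tau\le kN,\ \gamma_\tau\in A),
\qquad u_k:=(|\gamma|+1)\,\rho^k .
\]
Path enumeration computes $p_k$. Lemmas~\ref{lem:dich}(a) and~\ref{lem:tail}
give
\begin{equation}\label{eq:prob}
p_k\le\Prob_\gamma(\ev A)\le p_k+u_k .
\end{equation}
Choose $k$ with $u_k\le\varepsilon$. For reachability, take $A=\lbl$ and
return $p_k$. For repeated reachability, take $A=\widetilde{\lbl}$ and return
$1-p_k-u_k$, which is correct by Lemma~\ref{lem:dich}(b). We have proved:

\begin{theorem}\label{thm:quant}
\textsc{Quant\_Reach} is solvable for finite-state programs under PTSO.
\end{theorem}

\begin{theorem}\label{thm:quantrep}
\textsc{Quant\_Rep\_Reach} is solvable for finite-state programs under PTSO.
\end{theorem}

\section{Expected Average Costs}
\label{sec:cost}

Give each instruction a positive integer cost, and let $K$ be the largest
cost. A step costs as much as the instruction it executes, or $0$ if it
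executes none. (The instruction can be read off from the label that changes.)
Let $X$ be the total cost of the steps up to the first visit to $\lbl$, with
$X=0$ on runs that never visit $\lbl$. If $\lbl$ is reachable from $\gamma$,
then
\[
\E_\gamma[X\mid\ev\lbl]=\E_\gamma[X]\,/\,\Prob_\gamma(\ev\lbl).
\]

\pbox{\textbf{Input:} a program with costs, a configuration $\gamma$, a label
$\lbl$ reachable from $\gamma$, a rational $\varepsilon>0$.\\[3pt]
\textsc{Exp\_Ave\_Cost}:\quad find $\theta$ with
$\theta\le\E_\gamma[X\mid\ev\lbl]\le\theta+\varepsilon$.}

\noindent
In~\cite{ptso}, $\gamma$ is required to be plain; we do not need this.

\paragraph{Truncating the Cost.}
Keep the notation of Sec.~\ref{sec:quant}, with $A=\lbl$. By
Lemma~\ref{lem:dich}(a), we have $X\le K\tau$, and on $\{\tau\le kN\}$ the
first $kN$ steps determine $X$. So path enumeration computes
$e_k:=\E_\gamma[X;\tau\le kN]$. Split the remaining runs according to the
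$j\ge k$ for which $jN<\tau\le(j+1)N$. Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:cost}
0\le\E_\gamma[X]-e_k\le KN\sum_{j\ge k}(j+1)\,u_j
\le\frac{KN(k+1)\,u_k}{(1-\rho)^2}=:v_k .
\end{equation}
The last inequality uses $j+1\le(k+1)(j-k+1)$ and
$\sum_{i\ge0}(i+1)\rho^i=(1-\rho)^{-2}$. In particular, $\E_\gamma[X]$ is
finite.

\paragraph{The Algorithm.}
Whenever $p_k>0$, the bounds~\eqref{eq:prob} and~\eqref{eq:cost} give
\[
\frac{e_k}{p_k+u_k}\;\le\;\E_\gamma[X\mid\ev\lbl]\;\le\;\frac{e_k+v_k}{p_k}.
\]
Increase $k$ until $p_k>0$ and the two fractions differ by at most
$\varepsilon$, and return the left one. Since $u_k,v_k\to0$, we have
$e_k\to\E_\gamma[X]$ and $p_k\to\Prob_\gamma(\ev\lbl)>0$. So the fractions have
the same limit, and the search stops. We have proved:

\begin{theorem}\label{thm:cost}
\textsc{Exp\_Ave\_Cost} is solvable for finite-state programs under PTSO, from
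any configuration that can reach the given label.
\end{theorem}

\noindent\textbf{Related Work.}
The model and Theorems~\ref{thm:qual}--\ref{thm:cost} are due to Abdulla et
al.~\cite{ptso}, and the tests~\eqref{eq:q1}--\eqref{eq:q3} are essentially
theirs. They also observe that longer updates are favoured, and derive a
decrease in expected size that is linear in the size. They use it only to
conclude that the drift is negative, and prove eagerness by the separate
argument described in the introduction. Our contribution is to see that this
observation, in the form of Lemma~\ref{lem:half}, suffices for the whole
probabilistic analysis. The two reductions in the appendix streamline
constructions of~\cite{ptso}, which already preload the buffers and use an
auxiliary writer with winning and losing labels.

Geometric drift conditions are a classical source of exponential tail
bounds~\cite[Chapter~15]{mt}. Hairer and Mattingly~\cite{hm} tune the constant
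in a weight $1+\beta V$ so that a single contraction covers both large and
small values of a Lyapunov function $V$. Lemma~\ref{lem:tail} applies their
device to the chain killed on $D$. Lyapunov functions are also used to bound
truncation errors for accumulated rewards, for instance in~\cite{mgl}.

Approximation by path enumeration goes back to Iyer and Narasimha~\cite{in}.
The operator $A\mapsto\widetilde A$, its iteration, and the reasoning in
Lemma~\ref{lem:dich} come from the theory of decisive Markov
chains~\cite{decisive}; we restrict the operator to plain configurations.
Truncating expected costs by means of an exponential tail is the method of
eager Markov chains~\cite{eager}.

Among later works, Abdulla, Atig, Godbole, Krishna and
Vahanwala~\cite{unified} reduce the qualitative and quantitative verification
of $\omega$-regular properties, for a range of memory models and under
fairness assumptions, to variants of control state reachability. Barbot,
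Bouyer and Haddad~\cite{bbh} approximate expected rewards in decisive chains
when the reward is bounded, which the accumulated cost $X$ need not be.

\section{Conclusions and Discussion}

The PTSO theorems of~\cite{ptso} follow from classical TSO reachability and
the single inequality~\eqref{eq:drift}. The attractor and eagerness properties
are both instances of Lemma~\ref{lem:tail}: take for $D$ the plain
configurations, or $\lbl\cup\widetilde{\lbl}$.

\smallskip\noindent\emph{Other Policies.}
It is remarked in~\cite{ptso} that the results extend to faithful schedulers
and left-biased updates. Appendix~\ref{app:policy} proves such an extension,
for computable finite-memory policies under which every enabled process and
every update word has positive probability. Policies that forbid some updates
can change the set of paths, and we make no claim about them.

\appendix

\section{Reachability: Proof of Lemma~\ref{lem:reach}}
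\label{app:reach}

We may assume that $\gamma\ne\gamma'$ and that neither contains a label from
$L$. A path from $\gamma$ begins with the first stage of a step, which has
finitely many possible outcomes $\gamma^\circ$. From $\gamma^\circ$, the path
can continue along exactly the $\Ra$-sequences: group each process step with
the updates that follow it. Updates do not change labels, so it suffices to
decide, for each $\gamma^\circ$ with no label from $L$, whether
$\gamma^\circ\Ra^*\gamma'$ avoiding $L$.

View each process as an automaton whose states are pairs of a label and a
register valuation. A read gives one transition for each value. A successful
\code{CAS} is an $\mathsf{arw}$, and a \code{CAS} that fails on the value $u$
is $\mathsf{arw}(x,u,u)$. Delete all states whose label is in $L$. Then give
each automaton a prefix of fresh states that issues the writes of its buffer
in $\gamma^\circ$, oldest first, and ends in its state in $\gamma^\circ$. Let
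$s$ be the plain configuration that has the memory of $\gamma^\circ$ and every
automaton at the start of its prefix. We claim that, in this system,
\[
\gamma^\circ\Ra^*\gamma'\iff s\Ra^*\gamma'.
\]
The forward direction holds because $s\Ra^*\gamma^\circ$. Conversely, a
sequence from $s$ to $\gamma'$ executes every prefix write. A write only
appends to its own buffer, so it can be swapped with an immediately preceding
single update or step of another process. Move all prefix writes to the front.
The new sequence passes through $\gamma^\circ$, which proves the claim.
Proposition~\ref{prop:tso} now decides the question.

Finally, by~\eqref{eq:flush}, a label $\lbl$ is reachable from $\gamma$
exactly when $\gamma\in\lbl$ or one of the finitely many plain configurations
in $\lbl$ is reachable. \qed

\section{Complexity: Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

Given a system $S$ and plain configurations $s,s'$, we build a program with
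the following processes, all of weight $1$.
\begin{itemize}
\item A \emph{coin} forever writes \code{true} and \code{false} alternately to
a fresh variable.
\item For each automaton $p$ of $S$, a \emph{simulator} has one block of code
per state. A block reads the coin variable a fixed number of times to select
an outgoing transition, and attempts it. It implements $\mathsf r(x,v)$ by a
read and a comparison, and $\mathsf{arw}$ by a \code{CAS}. On success it jumps
to the block of the next state. On failure, or if there is nothing to select,
it terminates. The block of $p$'s state in $s'$ has one more option: write
\code{true} to a fresh flag $f_p$ and terminate.
\item An \emph{observer} reads all the flags and then all the variables of
$S$, once each. It goes to $\code{yes}:\code{term}$ if all flags were true and
the values were those of $s'$, and to $\code{no}:\code{term}$ otherwise.
\end{itemize}
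The initial configuration $\gamma$ is plain. It has the memory of $s$, all
flags false, the simulators at their states in $s$, and the other processes at
their first instructions. Since $\gamma$ is plain, every $\Ra$-sequence from
it can be grouped into a path.

We claim that \code{yes} is reachable from $\gamma$ if and only if $s\Ra^*s'$.
Suppose that $s\Ra^*s'$. The coin variable can be given either value in memory
at any moment, so the simulators can replay this sequence. They then set their
flags, the flags reach memory, and the observer runs to \code{yes}.
Conversely, on any path, the successful attempts and the updates to variables
of $S$ form a $\Ra$-sequence of $S$ from $s$, because failed attempts change
neither memory nor buffers. Once the observer has seen all flags true, each
simulator has stopped at its state in $s'$. Its buffer is empty, because the
flag was its last write. So the variables of $S$ no longer change, and
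reaching \code{yes} certifies $s\Ra^*s'$.

The observer has no loops and is enabled until it terminates. So
$\code{yes}\cup\code{no}$ is reachable from every configuration, and by
Lemma~\ref{lem:tail} it is reached almost surely. The observer never leaves
either label, and hence
\[
\Prob_\gamma(\ev\code{yes})=\Prob_\gamma(\rep\code{yes})
=1-\Prob_\gamma(\ev\code{no})=1-\Prob_\gamma(\rep\code{no}).
\]
Thus $s\Ra^*s'$ fails exactly when the first two probabilities are $0$, and
exactly when the two probabilities for \code{no} are $1$. The construction
takes polynomial time, so the lower bound of Proposition~\ref{prop:tso}
transfers to all four problems. \qed

\section{Other Scheduling and Update Policies}
\label{app:policy}

This appendix is not needed for Theorems~\ref{thm:qual}--\ref{thm:cost}.
Allow the distributions in both stages of a step to depend on the
configuration and on a finite memory of the past, which becomes part of the
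state of the chain. Assume that:
\begin{itemize}
\item the probabilities are computable rationals, and are positive for every
enabled process and every update word;
\item for a given integer $n_0\ge1$ and a given rational $q\in(1/2,1]$, a step
from any state of size at least $n_0$ decreases the size with probability at
least $q$.
\end{itemize}
Then the characterisations~\eqref{eq:q1}--\eqref{eq:q4} and
Theorems~\ref{thm:qual} and~\ref{thm:quant}--\ref{thm:cost} remain valid.

The possible sequences of configurations are unchanged, so only
Lemma~\ref{lem:half} needs a substitute. Put $r:=2q$ and
\[
\kappa:=q/r+(1-q)r=\tfrac12+2q(1-q)<1 .
\]
A step raises the size by at most one. So $\E_\gamma[r^{|\gamma_1|}]$ is at
most $\kappa r^{|\gamma|}$ if $|\gamma|\ge n_0$, and at most $r^{n_0}$
otherwise. The function $V(\gamma):=(1-\kappa)\,r^{|\gamma|-n_0}$ therefore
satisfies $\E_\gamma[V(\gamma_1)]\le\kappa V(\gamma)+1-\kappa$. Iterating,
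\[
\E_\gamma[V(\gamma_n)]\le V(\gamma)/2+1
\qquad\text{whenever }\kappa^n\le1/2 .
\]
The set of states with $V<4$ is finite and computable. Hence the proof of
Lemma~\ref{lem:tail} goes through with $V(\gamma)$ in place of $|\gamma|$, if
$N$ is also chosen with $\kappa^N\le1/2$. The later arguments are unchanged,
with $u_k:=(V(\gamma)+1)\rho^k$. \qed

\end{document}
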